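# REGULARIZATION LEARNING WITH THE EXACT MINIMAX GENERALIZATION ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akaho proposed to train a network on a Parzen estimate of the data density. For an $s$-smooth density in $p$ dimensions and any class of losses bounded in $L^2$, he bounded the mean square generalization error by a constant times $n^{-2s/(2s+p)}$. In this paper, we find the sharp form of that theorem. Over Sobolev classes of densities, for all $s>0$ and $p\ge1$, we determine the smallest constant that any learning method can guarantee. It is explicit, and strictly smaller than Pinsker's constant for estimating the density itself. We attain it, without knowing the smoothness, by adding a quadratic stabilizer on mixtures of losses. The stabilizer makes a real difference: in the worst case, minimizing the risk under any loss-independent estimate of the distribution gives at least four times the optimal mean square error.

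## 1 Introduction

A trained network is useful only if its loss stays small on samples that it has not seen. When the data have a smooth density, this can be guaranteed without limiting the size of the network. We ask how strong such a guarantee can be.

Let $Z_1,\dots,Z_n$ be independent samples from an unknown density $P$ on $\mathbb R^p$. A network with parameter $\alpha$ has a real-valued loss $Q_\alpha(z)$. Its *expected risk* and *generalization error* are

$$I(\alpha)=\int Q_\alpha(z)P(z)\,dz,\qquad \mathcal E(\alpha)=I(\alpha)-\inf_{\alpha'}I(\alpha'). \tag{1}$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R^p)$. The only assumption on the loss class $\mathcal Q=\{Q_\alpha\}$ is

$$\sup_\alpha\|Q_\alpha\|^2\le D. \tag{2}$$

If the data lie in a bounded domain, we set the losses to zero outside it. Then (2) holds for networks of any size with uniformly bounded loss.

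Akaho [1] minimizes $\langle Q_\alpha,\hat P\rangle$, where $\hat P$ is a Parzen estimate. We call any rule of this form a *plug-in rule*. For an $s$ times continuously differentiable density with bounded support, his theorem 1 gives

$$\mathrm E\,\mathcal E(\hat\alpha)^2< D\,D_2\,r_n,\qquad r_n=n^{-2s/(2s+p)}, \tag{3}$$

for large $n$, with $D_2$ depending on $P$. Later work bears on (3) as follows.

1. Training on a smoothed sample has been studied as vicinal risk minimization [2][17] and through smoothed empirical processes [4]. These analyses use further control of the complexity of the class.

2. Density estimation under adversarial losses [7][13][14] gives optimal exponents for Sobolev and Besov classes of test functions. For an $L^2$ ball the exponent is that of (3). The leading constant is not determined.

3. The exact constant for estimating a density in $L^2$ is Pinsker's constant $C_{\rm Pin}$ [8], and it can be attained adaptively [3][9]. Such an estimator, inserted in Akaho's argument, gives the bound $(4+o(1))DC_{\rm Pin}r_n$. This is the best uniform bound under (2) that we know from earlier results.

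4. Yang and Yuan [16] study linear decision problems in a fixed dimension. They obtain sharp local constants, and in the Gaussian model they bound the global minimax regret between $1-1/\sqrt2$ and $2$ times a Gaussian width. In our problem the effective dimension grows with $n$.

We show that the optimal bound is $(1+o(1))DC_*r_n$, for an explicit $C_*<C_{\rm Pin}$, and that no plug-in rule reaches it.

Section 2 defines the constant and the stabilizer. Section 3 gives the main results, theorems 1 and 2, and the algorithm. The proofs are in the appendices.

## 2 Regularization of densities and of losses

### 2.1 Smooth densities and Pinsker's constant

Let $\tilde g(\omega)=\int e^{-i\omega\cdot z}g(z)\,dz$ and $d\bar\omega=(2\pi)^{-p}d\omega$. For real $s,L,M>0$, let $\mathcal P$ be the set of probability densities with

$$|P|_s^2:=\int|\omega|^{2s}|\tilde P(\omega)|^2\,d\bar\omega\le L^2,\qquad \|P\|_\infty\le M. \tag{4}$$

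Every density considered in (3) belongs to such a class. We do not require bounded support.

Let $v_p$ be the volume of the unit ball of $\mathbb R^p$ divided by $(2\pi)^p$, and put

$$C(J)=\Big(\frac{(2s+p)L^2}{p}\Big)^{p/(2s+p)}(v_pJ)^{2s/(2s+p)}.$$

Pinsker's constant is $C_{\rm Pin}=C(s/(s+p))$. The factor $4$ in item 3 comes from the inequality $\mathcal E(\hat\alpha)\le2\sqrt D\,\|\hat P-P\|$ for plug-in rules.

The constant for learning will be

$$C_*=C(J_s),\qquad J_s=\int_0^1\Big(\frac{1-t}{(1+t)^3}\Big)^{1+p/(2s)}dt. \tag{5}$$

Since $J_s<\int_0^\infty(1+t)^{-2-p/s}dt=s/(s+p)$, we have $C_*<C_{\rm Pin}$.

### 2.2 A stabilizer on mixtures of losses

A *filter* is an even square-integrable function $t:\mathbb R^p\to[0,1]$. It defines a kernel $K$, a Parzen estimate $\hat P$ and an operator $H$ by

$$\tilde K=\frac{2t}{1+t},\qquad \hat P(z)=\frac1n\sum_{i=1}^nK(z-Z_i),\qquad \widetilde{Hu}=(1+t)\tilde u. \tag{6}$$

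Every even $L^2$ kernel whose transform lies in $[0,1]$ arises in this way. The Gaussian kernel is an example.

For $\lambda>0$, consider on the convex hull of $\mathcal Q$ the functional

$$F(u)=\langle u,\hat P\rangle+\frac\lambda2\langle u,Hu\rangle. \tag{7}$$

The first term is Akaho's criterion. The second is a Tikhonov stabilizer that acts on the loss as a function of $z$. It favors mixtures of networks with dissimilar losses.

Strongly convex penalties are a familiar device in stochastic optimization [11] and in aggregation [6]. The point here is the pairing of $K$ and $H$ in (6). With this pairing, the error is governed by

$$V(t,P)=\int\Big[\frac{1-t}{(1+t)^3}\,|\tilde P|^2+\frac1n\,\frac{2t^2}{(1+t)^3}\Big]d\bar\omega \tag{8}$$

in place of four times the mean integrated square error.

We use the filters $t_{\sigma,N}$, for $\sigma,N>0$, defined as the solution $t\in[0,1]$ of

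$$\frac{1-t}{(1+t)^3}=\min\{1,(|\omega|/N)^{2\sigma}\}. \tag{9}$$

Appendix A evaluates (8) for these filters.

## 3 Learning algorithm with a stabilized loss

### 3.1 Exact generalization capability

Below, $\sup_{\mathcal Q}$ runs over all loss classes satisfying (2). The numbers $s,p,L,M,D$ are fixed as $n\to\infty$.

**Theorem 1** *Let $\hat\alpha$ be the output of the algorithm of section 3.2, which does not use $s$, $L$ or $M$. For all $p\ge1$ and $s,L,M>0$,*

$$\sup_{\mathcal Q}\ \sup_{P\in\mathcal P}\ \mathrm E\,\mathcal E(\hat\alpha)^2\le(1+o(1))\,DC_*\,n^{-2s/(2s+p)}. \tag{10}$$

*Moreover, for each fixed $P\in\mathcal P$, we have $\sup_{\mathcal Q}\mathrm E\,\mathcal E(\hat\alpha)^2=o(r_n)$.*

By the last assertion, our rule satisfies (3) with any positive number in place of $D_2$. Such a gain at a fixed density is usual for adaptive smoothing. The main content is the uniform bound (10), which cannot be improved.

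**Theorem 2**

*(a) With the infimum taken over all learning rules, including randomized rules that know $\mathcal Q$, $s$, $L$ and $M$,*

$$\sup_{\mathcal Q}\ \inf_{\hat\alpha}\ \sup_{P\in\mathcal P}\ \mathrm E\,\mathcal E(\hat\alpha)^2=(1+o(1))\,DC_*\,r_n. \tag{11}$$

*(b) Let $\hat P_n$ be any locally finite signed measure computed from the sample without reference to $\mathcal Q$. Let $\hat\alpha$ minimize $\int Q_\alpha\,d\hat P_n$, with ties resolved unfavorably. Then*

$$\sup_{\mathcal Q}\ \sup_{P\in\mathcal P}\ \mathrm E\,\mathcal E(\hat\alpha)^2\ge(4-o(1))\,DC_*\,r_n. \tag{12}$$

*This holds already for compact finite-dimensional classes of smooth losses with bounded support.*

Part (b) covers empirical risk minimization. It also covers Akaho's method, with any kernel and any bandwidth chosen from the sample.

### 3.2 A method to minimize the stabilized risk

We minimize (7) by the Frank–Wolfe method [5]. For a filter $t$, a number $\lambda>0$ and an integer $m\ge1$, the following procedure returns $m$ networks.

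**Procedure $A(t,\lambda,m)$**

1. Form $\hat P$ and $H$ by (6). Let $u_0$ be any member of $\mathcal Q$.
2. For $k=0,\dots,m-1$, put $\eta_k=2/(k+2)$ and do I), II).

   I) Find $\alpha_{k+1}$ that minimizes $\langle Q_\alpha,\hat P+\lambda Hu_k\rangle$ to within $\lambda D\eta_k$.

   II) Put $u_{k+1}=(1-\eta_k)u_k+\eta_kQ_{\alpha_{k+1}}$.
3. Return $\alpha_1,\dots,\alpha_m$.

Step I) trains a network under a signed weight function, as in [1], and we likewise assume that this minimization can be done. For measurability, one may take the first admissible member of a countable $L^2$-dense subclass.

The final network is chosen on held-out samples. The use of a fine grid with a small validation set follows [9].

**Algorithm** (for $n\ge3$)

1. Put $a=\lceil\log n\rceil$ and set aside $\lceil n/a\rceil$ samples.
2. On the other samples, run $A(t_{\sigma,N},\lambda,a)$ for all
$$\sigma\in\{j/a:1\le j\le a^2\},\qquad N,\ \lambda\sqrt D\in\{e^{j/a}:|j|\le a^2\}.$$
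3. Among all networks returned, output one with the least average loss on the samples set aside.

The output is a single network of the given class. The number of training runs is $O(\log^7n)$.

### 3.3 Numerical values

The ratio $C_*/C_{\rm Pin}$ depends only on $p/s$. The last column shows the factor by which (10) improves the bound in item 3 of section 1.

| $p/s$ | $J_s$ | $C_*/C_{\rm Pin}$ | $4C_{\rm Pin}/C_*$ |
|---|---|---|---|
| $2$ | $31/240$ | $0.622$ | $6.43$ |
| $1$ | $6/35$ | $0.490$ | $8.17$ |
| $\to0$ | $1/4$ | $1/4$ | $16$ |

## 4 Concluding remarks

We determined the optimal asymptotic generalization bound under a Sobolev condition on the density and an $L^2$ bound on the losses. Akaho's exponent is the best possible under these assumptions. The best constant, however, cannot be reached by improving the density estimate alone.

The optimality is in the worst case over loss classes. The hardest classes in appendix C are built from spherical codes, and a particular architecture may admit a smaller constant or a faster rate. The computational cost of each training run is outside our analysis.

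## Appendix A Optimum filter

Put $f(t)=t/(1+t)^2$. Then $f'(t)=(1-t)/(1+t)^3$ decreases from $1$ to $0$ on $[0,1]$, and $f(t)-tf'(t)=2t^2/(1+t)^3$.

Let $t=t_{\sigma,N}$. For $0<\tau<1$, the set $\{t>\tau\}$ has $d\bar\omega$-measure $v_pN^pf'(\tau)^{p/(2\sigma)}$. Hence, for $g\in C^1[0,1]$ with $g(0)=0$,

$$\int g(t)\,d\bar\omega=v_pN^p\int_0^1g'(\tau)f'(\tau)^{p/(2\sigma)}\,d\tau.$$

Take $g=f$. Then take $g=f-\tau f'$ and integrate by parts. This gives

$$\int f(t)\,d\bar\omega=v_pJ_\sigma N^p,\qquad \int\frac{2t^2}{(1+t)^3}\,d\bar\omega=\frac{2\sigma}{2\sigma+p}v_pJ_\sigma N^p. \tag{13}$$

Subtracting the second identity from the first and using (9), we get

$$\int|\omega|^{2\sigma}t\,d\bar\omega=\frac p{2\sigma+p}v_pJ_\sigma N^{2\sigma+p}. \tag{14}$$

If $\sigma\ge s$, then $f'(t)\le(|\omega|/N)^{2s}$. So for every $P\in\mathcal P$,

$$V(t_{\sigma,N},P)\le L^2N^{-2s}+\frac{2\sigma}{2\sigma+p}\,\frac{v_pJ_\sigma N^p}{n}. \tag{15}$$

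The right side equals $C_*r_n$ when $\sigma=s$ and

$$N=N_*:=\Big(\frac{(2s+p)L^2n}{p\,v_pJ_s}\Big)^{1/(2s+p)}. \tag{16}$$

## Appendix B Proof of theorem 1

Fix a filter $t$ and define the random variable

$$W=\int\Big[\frac{(1-t)|\tilde P|^2}{2(1+t)^2}+\frac{|\tilde{\hat P}-\tilde P|^2}{2(1+t)}\Big]d\bar\omega.$$

The first lemma is the reason for the choice (6).

**Lemma 1** *For all $u,q\in L^2$ and $\lambda>0$,*

$$\langle u-q,P\rangle\le\langle u-q,\hat P+\lambda Hu\rangle+\frac\lambda2\|q\|^2+\frac W{2\lambda}+\frac12\langle q,\hat P-\mathrm E\hat P\rangle. \tag{17}$$

**Proof of lemma 1** Fix a frequency. Regard complex numbers as vectors of $\mathbb R^2$, and let $u,q,\theta,\hat\theta$ stand for the transforms of $u,q,P,\hat P$ at that frequency. Put $h=1+t$ and $e=\theta-\hat\theta$. Since $\mathrm E\hat\theta=2t\theta/h$, we have $e=(1-t)\theta/h-(\hat\theta-\mathrm E\hat\theta)$. Thus

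$$(u-q)\cdot e=\frac12(2u-q)\cdot e-\frac{1-t}{2h}\,q\cdot\theta+\frac12\,q\cdot(\hat\theta-\mathrm E\hat\theta).$$

The first two terms on the right satisfy

$$\frac12(2u-q)\cdot e\le\frac{\lambda h}4|2u-q|^2+\frac{|e|^2}{4\lambda h},$$

$$-\frac{1-t}{2h}\,q\cdot\theta\le\frac{\lambda(1-t)}4|q|^2+\frac{(1-t)|\theta|^2}{4\lambda h^2}.$$

Now use $|2u-q|^2=|q|^2+4u\cdot(u-q)$ and $h+(1-t)=2$. Adding $(u-q)\cdot\hat\theta$ to both sides and integrating gives (17). Q.E.D.

**Lemma 2** *Let $\|P\|_\infty\le M$ and $V(t,P)\le V$. Under (2), procedure $A(t,\lambda,m)$ on $n$ samples satisfies*

$$\Big(\mathrm E\min_{k\le m}\mathcal E(\alpha_k)^2\Big)^{1/2}\le\lambda D\Big(\frac12+\frac{60}m\Big)+\frac{V+3\sqrt{MV/n}}{2\lambda}+\frac12\sqrt{\frac{MD}n}. \tag{18}$$

*For $\lambda=\sqrt{V/D}$, the right side is $(1+60/m)\sqrt{DV}+2\sqrt{MD/n}$.*

**Proof of lemma 2** We bound the terms of (17) in turn.

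*The optimization term.* This is the standard Frank–Wolfe gap estimate [5], which we include for completeness. Put

$$\Gamma_k=\sup_\alpha\langle u_k-Q_\alpha,\hat P+\lambda Hu_k\rangle,\qquad \delta_k=F(u_k)-\inf_{\operatorname{conv}\mathcal Q}F.$$

Convexity gives $0\le\delta_k\le\Gamma_k$. For the analysis, let the iteration run one extra step. The operator norm of $H$ is at most $2$, and $\operatorname{conv}\mathcal Q$ has diameter at most $2\sqrt D$. Allowing for the tolerance in step I), we get

$$\delta_{k+1}\le\delta_k-\eta_k\Gamma_k+5\lambda D\eta_k^2.$$

Multiplication by $(k+1)(k+2)$ gives

$$(k+1)(k+2)\delta_{k+1}\le k(k+1)\delta_k+2(k+1)(\delta_k-\Gamma_k)+20\lambda D. \tag{19}$$

Since $\delta_k\le\Gamma_k$, induction shows $(k+1)\delta_k\le20\lambda D$ for $k\ge1$. Summing (19) over $1\le k\le m$ then gives

$$\sum_{k=1}^m2(k+1)\Gamma_k\le(60m+20)\lambda D.$$

The weights sum to $m(m+3)$. So some $k\in\{1,\dots,m\}$ has $\Gamma_k\le60\lambda D/m$.

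For this $k$, the function $u_k$ is a convex combination of $Q_{\alpha_1},\dots,Q_{\alpha_k}$. Lemma 1 therefore gives, for every $\alpha$,

$$\min_{k\le m}I(\alpha_k)-I(\alpha)\le\lambda D\Big(\frac12+\frac{60}m\Big)+\frac W{2\lambda}+\frac12\langle Q_\alpha,\hat P-\mathrm E\hat P\rangle. \tag{20}$$

*The linear term.* For nonrandom $\alpha$,

$$\mathrm E\langle Q_\alpha,\hat P-\mathrm E\hat P\rangle^2\le\frac1n\int(K*Q_\alpha)^2P\,dz\le\frac{MD}n.$$

*The quadratic term.* Define $\kappa$ by $\tilde\kappa=\sqrt2\,t(1+t)^{-3/2}$, so that $0\le\tilde\kappa\le1/2$. Put $\zeta_i=\kappa(\cdot-Z_i)-\kappa*P$. Then

$$W=w_0+\Big\|g_0+\frac1n\sum_i\zeta_i\Big\|^2,$$

where

$$w_0=\int\frac{(1-t)|\tilde P|^2}{2(1+t)^2}\,d\bar\omega,\qquad \tilde g_0=-\frac{(1-t)\tilde P}{\sqrt2\,(1+t)^{3/2}}.$$

Consequently,

$$\mathrm EW\le w_0+\|g_0\|^2+\|\kappa\|^2/n=V(t,P)\le V.$$

The covariance operator $\Sigma$ of $\zeta_1$ has trace at most $\|\kappa\|^2\le nV$. Its norm is at most $M/4$, because $\int(\kappa*g)^2P\le M\|g\|^2/4$ for all $g\in L^2$. The random part of $W$ is a sum of three terms.

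- The term $2n^{-1}\sum_i\langle g_0,\zeta_i\rangle$ has variance at most $M\|g_0\|^2/n\le MV/n$.
- The term $n^{-2}\sum_{i\ne j}\langle\zeta_i,\zeta_j\rangle$ has variance at most $2n^{-2}\operatorname{tr}\Sigma^2\le MV/n$.
- The term $n^{-2}\sum_i\|\zeta_i\|^2$ has variance at most $n^{-3}M\|\kappa\|^2\le MV/n$. Here we used that $\|\zeta_i\|^2+2\langle\kappa*P,\zeta_i\rangle$ is constant and that $\|\kappa*P\|\le\|\kappa\|$.

Hence $(\mathrm EW^2)^{1/2}\le V+3\sqrt{MV/n}$.

Finally, add $\mathcal E(\alpha)$ to both sides of (20), so that the left side is nonnegative. Apply Minkowski's inequality, and let $\mathcal E(\alpha)\to0$ along nonrandom $\alpha$. Q.E.D.

**Proof of theorem 1** Condition on the samples used in step 2 of the algorithm. There are $O(a^7)$ candidates, and the validation average of each has variance at most $aMD/n$. The risk of the selected network exceeds that of the best candidate by at most twice the largest validation error. In root mean square this is

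$$O\big(a^4\sqrt{MD/n}\big)=o(\sqrt{r_n}). \tag{21}$$

Step 2 uses $(1-o(1))n$ samples. For large $n$ the grid contains $\sigma\in[s,s+1/a]$ and $N=(1+o(1))N_*$. As $J_\sigma$ is continuous in $\sigma$, (15) gives a bound $V=(1+o(1))C_*r_n$ that is valid on all of $\mathcal P$. The grid also contains $\lambda=(1+o(1))\sqrt{V/D}$. Lemma 2 and (21) prove (10).

Next fix $P\in\mathcal P$ and $\varepsilon>0$. Take $\sigma=\lceil s\rceil+1$ and a grid value $N\sim\varepsilon n^{1/(2s+p)}$. By dominated convergence,

$$N^{2s}\int\min\{1,(|\omega|/N)^{2\sigma}\}\,|\tilde P|^2\,d\bar\omega\to0.$$

So (13) gives $V(t_{\sigma,N},P)\le v_pJ_\sigma\varepsilon^pr_n$ for large $n$. Apply lemma 2 with this bound and the corresponding grid value of $\lambda$, and add (21). Since $\varepsilon$ is arbitrary, the last assertion follows. Q.E.D.

## Appendix C Proof of theorem 2

We first construct a hard decision problem in Gaussian noise. It is a random spherical code in the sense of Shannon [12], with rate just above capacity. The proof uses the familiar fact that a posterior draw and the true parameter have the same joint law with the data (see, for example, [10]).

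**Lemma 3** *Let $t,\varepsilon>0$. For all large $d$ there is a finite set $\mathcal C=-\mathcal C$ of unit vectors in $\mathbb R^d$ with the following property. Let $c$ be uniform on $\mathcal C$, and let $Y=\sqrt{dt}\,c+\xi$ with an independent $\xi\sim N(0,I_d)$. Then every estimate $\hat c(Y)\in\mathcal C$ satisfies*

$$\mathrm E\langle\hat c,c\rangle\le\frac t{1+t}+\varepsilon.$$

**Proof of lemma 3** Put $\mu=\sqrt{t/(1+t)}$ and take $0<\delta<\min\{\mu,1-\mu\}$. Choose $r',r$ with

$$\tfrac12\log(1+t)=-\tfrac12\log(1-\mu^2)<r'<r<-\tfrac12\log(1-(\mu+\delta)^2).$$

Let $\mathcal C=\{\pm c_1,\dots,\pm c_{N_d}\}$, where $N_d=\lceil e^{dr}\rceil$ and the $c_j$ are independent and uniform on the sphere. By symmetry we may take $c=c_1$. Let $c'$ be a fresh draw from the posterior of $c$ given the unordered set $\mathcal C$ and $Y$. Put $y=Y/|Y|$. We record three facts as $d\to\infty$.

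First, $\langle c,y\rangle\to\mu$ in probability. The same holds for $\langle c',y\rangle$, which has the same law. In particular, $\Pr(c'=-c)\to0$.

Second, $\Pr(c'=c)\to0$. To see this, let $L_v$ be the likelihood ratio of $N(\sqrt{dt}\,v,I_d)$ to $N(0,(1+t)I_d)$. By the law of large numbers, $d^{-1}\log L_c(Y)\to\frac12\log(1+t)$ in probability. A change of measure gives

$$\Pr(c'=c)\le\Pr\big(L_c(Y)>e^{dr'}\big)+\frac{e^{dr'}}{2N_d}\to0.$$

Third, let $\Pi$ be the projection on the plane spanned by $c$ and $Y$. For $j\ge2$, the variable $|\Pi c_j|^2$ has the Beta$(1,(d-2)/2)$ law. So

$$\Pr\Big(\max_{j\ge2}|\Pi c_j|>\mu+\delta\Big)\le N_d\big(1-(\mu+\delta)^2\big)^{(d-2)/2}\to0.$$

Thus, with probability tending to one, we have $\max_{v\in\mathcal C}\langle v,y\rangle\le\mu+\delta$ and

$$|\Pi c'-\mu y|^2\le(\mu+\delta)^2-2\mu(\mu-\delta)+\mu^2\le5\delta.$$

Let $\bar c=\mathrm E[c\mid\mathcal C,Y]$. Since $c$ and $c'$ are conditionally independent,

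$$\mathrm E|\bar c-\mu y|^2=\mathrm E\langle c-\mu y,c'-\mu y\rangle=\mathrm E\langle c-\mu y,\Pi c'-\mu y\rangle\le2\sqrt{5\delta}+o(1).$$

The best achievable correlation, averaged over $\mathcal C$, is therefore

$$\mathrm E\max_{v\in\mathcal C}\langle v,\bar c\rangle\le\mu(\mu+\delta)+(2\sqrt{5\delta})^{1/2}+o(1).$$

Take $\delta$ small, and choose a realization of $\mathcal C$ whose value is at most this average. Q.E.D.

**Proof of theorem 2 (a)** The upper bound is theorem 1. For the lower bound, scale to $D=1$ and fix a small $\varepsilon>0$. The constants in $O(\varepsilon)$ below depend only on $s$ and $p$. The objects in step 1 do not depend on $n$.

*Step 1: fixed ingredients.* Put $b=1+\varepsilon$. Choose a real $\chi\in C_c^\infty((0,b)^p)$ with $\sum_{j\in\mathbb Z^p}\chi(z-j)^2=1$. To obtain one, take a bump that is positive on a closed unit cube, and divide it by the square root of the periodization of its square. The functions

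$$\phi_\nu(z)=\chi(z)\big(\cos2\pi\nu\cdot z+\sin2\pi\nu\cdot z\big),\qquad\nu\in\mathbb Z^p,$$

are orthonormal, by periodization. Since $\tilde\chi$ decreases rapidly, $|\phi_\nu|_s^2\sim|2\pi\nu|^{2s}$ as $|\nu|\to\infty$.

Put $t_\nu=t_{s,N_0}(2\pi\nu)$, and keep only the finitely many $\nu$ with $t_\nu>0$. Define

$$A=\sum_\nu f(t_\nu),\qquad S=\sum_\nu t_\nu|\phi_\nu|_s^2.$$

By Riemann summation, (13) and (14), as $N_0\to\infty$,

$$A\sim v_pJ_sN_0^p,\qquad S\sim\frac p{2s+p}v_pJ_sN_0^{2s+p}.$$

We can therefore fix $N_0$ such that

$$A\,(L^2/S)^{p/(2s+p)}\ge(1-\varepsilon)C_*. \tag{22}$$

Fix $d\ge1/\varepsilon$ so large that lemma 3 supplies a code $\mathcal C_\nu$ for each $t_\nu$, with accuracy $\varepsilon/2$. Embed these codes isometrically in the hyperplane of $\mathbb R^{d+1}$ where the coordinates sum to zero.

Finally, choose a density $P_0\in C_c^\infty$ that equals a constant $\rho$ on a cube $[0,T]^p$ and satisfies

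$$\rho T^p\ge1-\varepsilon,\qquad \|P_0\|_\infty\le M/2,\qquad|P_0|_s\le\varepsilon L.$$

The last two conditions are achieved by dilation.

*Step 2: densities and losses.* Let $R=R_n$ be a multiple of $d+1$ such that $\ell=T/(bR)$ satisfies

$$\ell^{-(2s+p)}\sim(1-2\varepsilon)^2L^2n/S. \tag{23}$$

For $j\in\{0,\dots,R-1\}^p$, put $\phi_{j,\nu}(z)=\ell^{-p/2}\phi_\nu(z/\ell-bj)$. These functions are orthonormal, and different $j$ correspond to disjoint cells of $[0,T]^p$.

Divide the cells into $G=R^p/(d+1)$ groups. Each group consists of $d+1$ cells whose indices are spaced by $R/(d+1)$ along the first axis. For a group $g$ and $v\in\mathcal C_\nu$, index the coordinates of $v$ by the cells of $g$, and put

$$\Psi_{g,\nu}(v)=\sum_{j\in g}v(j)\phi_{j,\nu}.$$

This function has norm one and integral zero. Hence it is orthogonal to $P_0$.

Let $n'=(1+\varepsilon)n$. For an array $c=(c_{g,\nu})$ with $c_{g,\nu}\in\mathcal C_\nu$, define

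$$\theta_c=\sum_{g,\nu}\sqrt{\frac{\rho d\,t_\nu}{n'}}\,\Psi_{g,\nu}(c_{g,\nu}),\qquad P_c=P_0+\theta_c,$$

$$Q_c=-\sum_{g,\nu}\sqrt{\frac{f(t_\nu)}{GA}}\,\Psi_{g,\nu}(c_{g,\nu}).$$

The class $\{Q_c\}$ is finite, and $\|Q_c\|=1$. Put $B^2=\rho dGA/n'$. Under $P_c$ the best parameter is $c$. Since $\sqrt{tf(t)}=(1+t)f(t)$,

$$\mathcal E(\hat c)=\frac B{GA}\sum_{g,\nu}(1+t_\nu)f(t_\nu)\big(1-\langle\hat c_{g,\nu},c_{g,\nu}\rangle\big)\le4B. \tag{24}$$

We have $(1-O(\varepsilon))\ell^{-p}\le\rho dG\le\ell^{-p}$. So (22) and (23) give $B\to0$ and, for large $n$,

$$B^2\ge(1-O(\varepsilon))\,C_*r_n. \tag{25}$$

From now on, the $c_{g,\nu}$ are independent and uniform on their codes.

*Step 3: $P_c\in\mathcal P$ with probability tending to one.* Since $\|\theta_c\|_\infty=O((n\ell^p)^{-1/2})\to0$, every $P_c$ is a density bounded by $M$ for large $n$.

For the seminorm, put $U_g=\sum_\nu\sqrt{t_\nu}\,\Psi_{g,\nu}(c_{g,\nu})$. These functions are independent and centered. Let $\langle\cdot,\cdot\rangle_s$ be the bilinear form of $|\cdot|_s^2$. By the Riemann–Lebesgue lemma,

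$$\ell^{2s}|\langle\phi_{j,\nu},\phi_{j',\nu'}\rangle_s|\le\gamma(j-j'),$$

where $\gamma$ is bounded, does not depend on $n$, and tends to zero at infinity.

Codewords for different $\nu$ are independent and centered, and the index spacing within a group tends to infinity. Hence the independent variables $\ell^{2s}|U_g|_s^2$ are uniformly bounded and have mean $S+o(1)$. For the cross terms, independence and centering give

$$\mathrm E\Big(\sum_{g\ne g'}\ell^{2s}\langle U_g,U_{g'}\rangle_s\Big)^2=O\Big(\sum_{j\ne j'}\gamma(j-j')^2\Big)=o(G^2).$$

It follows that

$$|\theta_c|_s^2=(1+o_P(1))\frac{\rho dGS\,\ell^{-2s}}{n'}\le(1+o_P(1))(1-2\varepsilon)^2L^2.$$

Together with $|P_0|_s\le\varepsilon L$, this proves the claim.

*Step 4: the Bayes error.* Suppose that we observe a Poisson process of intensity $n'P_c$. Its total count is independent of $c$, and is at least $n$ with probability tending to one. Any rule for $n$ samples can thus be simulated from the process, apart from an event of vanishing probability. In the Poisson model the groups, with their parameters and points, are independent and identically distributed up to translation. Points outside the cells carry no information.

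Consider one group, and write $c=(c_\nu)$ for its parameter. After rescaling and translating its cells, we observe a Poisson process on $d+1$ fixed cubes with intensity

$$\Lambda\big(1+\psi_c/\sqrt\Lambda\big),\qquad\Lambda=n'\rho\ell^p\to\infty.$$

Here $\psi_c$ ranges over a fixed finite set of bounded functions with integral zero. Its coefficients in the orthonormal system of translates of the $\phi_\nu$ are $\sqrt{dt_\nu}\,c_\nu(j)$.

Take the constant intensity $\Lambda$ as reference, with expectation $\mathrm E_0$. The likelihood ratios $L_c$ satisfy

$$\log L_c=\sum_x\log\Big(1+\frac{\psi_c(x)}{\sqrt\Lambda}\Big)=\frac1{\sqrt\Lambda}\sum_x\psi_c(x)-\frac12\|\psi_c\|^2+o_P(1),$$

where $x$ runs over the observed points. By the central limit theorem, the finite vector $(L_c)$ converges in law to the vector of likelihood ratios for the observations

$$Y_\nu=\sqrt{dt_\nu}\,c_\nu+\xi_\nu,$$

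with independent standard Gaussian $\xi_\nu$. This is the usual convergence of experiments [15].

The $L_c$ and their limits are nonnegative with mean one, so the $L_c$ are uniformly integrable. The largest possible value of $\mathrm E\langle\hat c_\nu,c_\nu\rangle$ is

$$\mathrm E_0\max_{v\in\mathcal C_\nu}\ \operatorname*{avg}_c\ \langle v,c_\nu\rangle L_c,$$

and it therefore converges to its Gaussian counterpart. In the Gaussian model, only the projection of $Y_\nu$ on the zero-sum hyperplane is informative about $c_\nu$. Lemma 3 and $t_\nu\le1$ now give, uniformly over rules,

$$1-\mathrm E\langle\hat c_\nu,c_\nu\rangle\ge\frac{1-\varepsilon}{1+t_\nu}-o(1).$$

Return to the full array $c$. By (24), every rule in the Poisson model satisfies

$$\mathrm E\,\mathcal E(\hat c)\ge(1-\varepsilon-o(1))B. \tag{26}$$

Since $\mathcal E\le4B$, discarding the events that $P_c\notin\mathcal P$ or that the count is below $n$ costs only $o(B)$. So every rule for $n$ samples has $\sup_{P\in\mathcal P}\mathrm E\,\mathcal E\ge(1-\varepsilon-o(1))B$. Apply Jensen's inequality and (25), and let $\varepsilon\to0$. Q.E.D.

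**Proof of theorem 2 (b)** We keep the densities and the prior of part (a), and change the losses. Let $\mathcal L$ be the span of all the $\Psi_{g,\nu}(v)$, and let $\Pi$ be the orthogonal projection on $\mathcal L$. Put

$$e_0=P_0/\|P_0\|^2,\qquad q=(1-\varepsilon)Q_c,\qquad\Delta=2(1-\varepsilon)^3B.$$

For each $c$, consider the class consisting of

$$Q^*=q-\langle q,\theta_c\rangle e_0,\qquad Q^v=v+(\Delta-\langle v,\theta_c\rangle)e_0\quad(v\in\mathcal L,\ \|v\|\le1).$$

Under $P_c$, the risk of $Q^*$ is $0$ and the risk of every $Q^v$ is $\Delta$. As $t_\nu\le4f(t_\nu)$, we have $\|\theta_c\|\le2B$. So all these losses have norm at most $1+o(1)$, and rescaling them to satisfy (2) changes the error by a factor $1+o(1)$.

We show that the probability of selecting $Q^*$, averaged over $c$, tends to zero. As in step 4, we may work in the Poisson model. Any auxiliary randomness is counted as part of the data.

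Put $\beta=\int e_0\,d\hat P_n$. Define $\Pi\hat P_n\in\mathcal L$ by $\langle v,\Pi\hat P_n\rangle=\int v\,d\hat P_n$ for $v\in\mathcal L$, and put $w=\Pi\hat P_n-\beta\theta_c$. The estimated risk of $Q^*$ is $\langle q,w\rangle$. The least estimated risk among the $Q^v$ is $\beta\Delta-\|w\|$. So $Q^*$ is selected only if

$$\|w\|+\langle q,w\rangle<\beta\Delta.$$

The left side is at least $\varepsilon\|w\|$, which forces $\beta>0$. The statistic $\hat\theta=\Pi\hat P_n/\beta$ then satisfies

$$\|\hat\theta-\theta_c\|+\langle q,\hat\theta-\theta_c\rangle<\Delta \tag{27}$$

and $\|\hat\theta\|\le2B+\Delta/\varepsilon$. Redefine $\hat\theta$ as zero when $\beta\le0$ or when this norm bound fails. Then $\hat\theta$ depends only on the data and $\|\hat\theta\|=O(B)$. It suffices to show that (27) has vanishing probability.

Let $\bar q$ be the posterior mean of $q$. We have

$$\mathrm E\|q-2\bar q\|^2=\mathrm E\|q\|^2=(1-\varepsilon)^2.$$

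This squared norm is a sum over groups of $G$ independent terms, each $O(1/G)$. So $\|q-2\bar q\|\le1$ with probability tending to one. On that event, the left side of (27) is at least

$$\langle q-2\bar q,\hat\theta-\theta_c\rangle+\langle q,\hat\theta-\theta_c\rangle=2\langle q-\bar q,\hat\theta\rangle+2\langle\bar q-q,\theta_c\rangle. \tag{28}$$

Given the data, the components of $q-\bar q$ on different groups are independent and centered. They have disjoint supports and norms $O(G^{-1/2})$. The first term on the right of (28) therefore has second moment $O(B^2/G)$, and is $o_P(B)$.

The variable $\langle\bar q-q,\theta_c\rangle$ is a sum of $G$ independent terms, each $O(B/G)$. It differs from its mean by $o_P(B)$. That mean is $1-\varepsilon$ times the Bayes error, for the class of part (a), of the rule that outputs a posterior draw of $c$. By (26), it is at least $((1-\varepsilon)^2-o(1))B$.

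Hence (28) is at least $2(1-\varepsilon)^2B-o_P(B)$. This exceeds $\Delta$ with probability tending to one, so (27) has vanishing probability.

By step 3, there are arrays $c=c(n)$ with $P_c\in\mathcal P$ for which the plug-in rule has error $\Delta$ with probability tending to one. Its mean square error is then at least $(4-o(1))(1-\varepsilon)^6B^2$. Use (25) and let $\varepsilon\to0$. Q.E.D.

## References

[1] S. Akaho: Regularization learning of neural networks for generalization. In *Proc. of ALT '92*.

[2] O. Chapelle, J. Weston, L. Bottou, and V. Vapnik: Vicinal risk minimization. In *Advances in Neural Information Processing Systems 13*, 2001.

[3] S. Efromovich: Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Ann. Statist.*, Vol. 36, pp. 1127–1155, 2008.

[4] E. Giné and R. Nickl: Uniform central limit theorems for kernel density estimators. *Probab. Theory Related Fields*, Vol. 141, 2008.

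[5] M. Jaggi: Revisiting Frank–Wolfe: projection-free sparse convex optimization. In *Proc. of ICML*, 2013.

[6] G. Lecué and P. Rigollet: Optimal learning with Q-aggregation. *Ann. Statist.*, Vol. 42, 2014.

[7] T. Liang: How well generative adversarial networks learn distributions. *J. Mach. Learn. Res.*, Vol. 22, 2021.

[8] M.S. Pinsker: Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, Vol. 16, 1980.

[9] P. Rigollet and A.B. Tsybakov: Linear and convex aggregation of density estimators. *Math. Methods Statist.*, Vol. 16, 2007.

[10] D. Russo and B. Van Roy: An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.*, Vol. 17, 2016.

[11] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan: Learnability, stability and uniform convergence. *J. Mach. Learn. Res.*, Vol. 11, 2010.

[12] C.E. Shannon: Probability of error for optimal codes in a Gaussian channel. *Bell System Tech. J.*, Vol. 38, 1959.

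[13] S. Singh, A. Uppal, B. Li, C.-L. Li, M. Zaheer, and B. Póczos: Nonparametric density estimation under adversarial losses. arXiv:1805.08836, 2018.

[14] A. Uppal, S. Singh, and B. Póczos: Nonparametric density estimation and convergence rates for GANs under Besov IPM losses. arXiv:1902.03511, 2019.

[15] A.W. van der Vaart: *Asymptotic Statistics.* Cambridge University Press, 1998.

[16] H. Yang and M. Yuan: Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.

[17] C. Zhang, M.-H. Hsieh, and D. Tao: Generalization bounds for vicinal risk minimization principle. arXiv:1811.04351, 2018.
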